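\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{The Energy Price of Forbidding Migration with a Common Deadline and at Most $p$ Eligible Processors per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Tasks with a common release time and a common deadline are to be run on speed-scalable processors of power $s^\alpha$, and each task is eligible on at most $p$ processors. We ask by what factor the minimum energy can grow when migration is forbidden. We prove an explicit upper bound $\rho(\alpha,p)$. It is exact when $p\ge\alpha+3$, when $\alpha/2\le p\le\alpha$, and when $p=2$ and $\alpha\le4$. In all cases the worst relative increase is at least $\frac45(\rho-1)$. For $\alpha,p\ge2$ the factor is $\Theta(2^\alpha\sqrt{\min\{p,\alpha\}}/\alpha)$, and for fixed $p$ it is asymptotic to $\sqrt{p-1}\,2^\alpha/(e\alpha)$. For fixed rational $\alpha$ the proof gives a deterministic polynomial time $(\rho+\epsilon)$-approximation for the non-migratory problem without a speed limit. For unbounded $p$, $\rho$ equals the approximation ratio of Im and Li. For $p\le\alpha$ it is smaller by a factor $\Theta(\sqrt{\alpha/p})$. For $p=2$ it replaces their $4/3$ by $(3+\sqrt5)/4$ at $\alpha=2$, and their ratio of about $2.02$ by $1+\sqrt3/2$ at $\alpha=3$.
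\end{abstract}

\section{Introduction}
A processor running at speed $s$ is commonly assumed to draw power $s^\alpha$ for a constant $\alpha>1$ \cite{YDS}. Since this function is convex, a parallel system saves energy by spreading its work evenly. Two things get in the way. A task may be eligible only on the processors that hold its data or have the right hardware, and it may have to stay on the processor where it starts.

Jin, Zhang, Song, Fan and Liu \cite{Jin} studied energy minimization under both restrictions with a common deadline. Their approximation ratio $2^{\alpha-1}(2-p^{-\alpha})$ contains the size $p$ of the largest eligibility set, but hardly depends on it. This suggests a structural question. \emph{If each task has at most $p$ eligible processors, how much energy can be saved by letting it migrate among them?} We call the worst ratio of the two optima the \emph{price of forbidding migration} and denote it by $\pi(\alpha,p)$. We show that it grows like $\sqrt p$ until $p$ is about $\alpha$, and is constant in $p$ from $p\ge\alpha+3$ on.

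\textbf{Previous Work: }Without migration, the problem is to minimize the sum of the $\alpha$-th powers of the loads under restricted assignment. The all-norm algorithm of Azar et al.\ \cite{AERW} has ratio $2^\alpha$ for this objective. The more general case of unrelated machines was treated by Azar and Epstein \cite{AE}, Kumar et al.\ \cite{KMPS}, and Makarychev and Sviridenko \cite{MS}. The best published ratio that we know of, also for restricted assignment with $p=2$, is due to Im and Li \cite[Theorem 1.2]{IL}. After a change of variables it reads
\begin{equation}\label{eq:IL}
\sup_{0<q<1,\ \sigma\ge1}\ \frac{q(\sigma+1-q)^\alpha+(1-q)^{\alpha+1}}{q\sigma^\alpha+1-q}.
\end{equation}
This is $4/3$ for $\alpha=2$ and about $2.02$ for $\alpha=3$. For makespan, the case $p=2$ is the graph balancing problem of Ebenlendr et al.\ \cite{EKS}.

On processors without eligibility restrictions, energy-optimal migratory schedules can be computed efficiently \cite{ABKL}, and Greiner et al.\ \cite{GNS} bounded the cost of removing migration by a Bell number. Epstein and Levin \cite{EL} determined the benefit of preemption for $\ell_\alpha$ norms on identical machines and on two related machines. Correa et al.\ \cite{CSV} showed that the corresponding ratio for makespan on unrelated machines is $4$. Migration under eligibility restrictions has recently been studied for the number of machines \cite{MZ} and for throughput \cite{KK}. None of these results determines $\pi(\alpha,p)$.

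\textbf{Our contribution: }Let $\alpha>1$ and $p\in\{2,3,\dots,\infty\}$. For $0<q<1$ write $r=1-q$ and $k=\max\{q,1/p\}$, and define
\begin{gather*}
\Psi(q,\sigma)=\frac qr\bigl((\sigma+r)^\alpha-\sigma^\alpha\bigr)+r^\alpha,\qquad
R_p(q,\sigma)=\frac{k\sigma^\alpha+(1-k)\Psi(q,\sigma)}{k\sigma^\alpha+1-k},\\
\rho(\alpha,p)=\sup_{0<q<1,\ \sigma\ge1}R_p(q,\sigma).
\end{gather*}
For tasks with a common release time and deadline, and arbitrary nonnegative speeds, we prove the following.
\begin{enumerate}
\item $\pi(\alpha,p)\le\rho(\alpha,p)$ (Theorem \ref{th:main}). Equality holds if $p\ge\alpha+3$, if $\alpha/2\le p\le\alpha$, or if $p=2$ and $\alpha\le4$. Always $\pi-1\ge\frac45(\rho-1)$ (Theorem \ref{th:tight}). Since $\rho(\alpha,\infty)$ is the constant \eqref{eq:IL}, that constant, which arose in the analysis of one rounding algorithm, is the exact price for unbounded $p$.
\item For $\alpha\ge2$, both $\pi$ and $\rho$ are $\Theta(2^\alpha\sqrt{\min\{p,\alpha\}}/\alpha)$. For fixed finite $p$ and $\alpha\to\infty$, both are $(1+o(1))\sqrt{p-1}\,2^\alpha/(e\alpha)$ (Theorem \ref{th:asym}).
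\item For fixed rational $\alpha$, a deterministic polynomial time algorithm finds a non-migratory schedule within a factor $\rho+\epsilon$ of the \emph{migratory} optimum (Theorem \ref{th:alg}). For $p\le\alpha$ the ratio $\rho$ is smaller than \eqref{eq:IL} by a factor $\Theta(\sqrt{\alpha/p})$. For $p=2$ it is about $1.309$ at $\alpha=2$ and $1.866$ at $\alpha=3$. For $p\ge\alpha+3$ it equals \eqref{eq:IL}.
\end{enumerate}

The upper bound rests on one observation. Rounding is most expensive on a processor that holds a small share of a large task. But a task with at most $p$ processors has average share at least $1/p$ on them, so the cheap processors can pay for the expensive ones. We use linear programming duality to set the payments, so that the whole bound reduces to an inequality for a single processor.

Section 2 describes the model, and Section 3 collects preliminary lemmas. Section 4 constructs the bad instances. Section 5 proves the upper bound and gives the algorithm. Section 6 compares the two bounds, and Section 7 concludes.

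\section{Problem and Model}
There are $n$ tasks and $m$ processors. Task $j$ has work $w_j>0$ and a nonempty set $\mathcal M_j$ of eligible processors. All tasks are available at time $0$, and we scale the deadline to $1$. Speeds range over $[0,\infty)$; an upper limit $s_{max}$ is discussed after Theorem \ref{th:alg}. We write $w(A)=\sum_{j\in A}w_j$, and likewise for other vectors. Throughout, $\beta=\alpha-1$.

A non-migratory schedule assigns each task to one eligible processor. A processor that receives the set $A_i$ is best run at the constant speed $w(A_i)$, its \emph{load}. Let $E$ be the minimum of $\sum_i w(A_i)^\alpha$ over all assignments.

A migratory schedule may interrupt a task and resume it on any eligible processor, but may not run it on two processors at once. If $t_{ij}$ is the time that task $j$ spends on processor $i$, the minimum energy is
\[
\mathbf{(P)}\qquad E^*=\min\sum_j \frac{w_j^\alpha}{t_j^{\beta}}
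\]
\[
\text{s.t.}\quad t_j=\sum_i t_{ij}\le1\ \ \forall j,\qquad \sum_j t_{ij}\le1\ \ \forall i,\qquad t_{ij}\ge0,\qquad t_{ij}=0\ \ \forall i\notin\mathcal M_j .
\]
Indeed, by convexity a task that runs for total time $t_j$ is cheapest at the constant speed $w_j/t_j$. Conversely, a feasible matrix is a convex combination of matchings, which can be run one after another.

Clearly $E^*\le E$. We define $\pi(\alpha,p)$ as the supremum of $E/E^*$ over all instances with $|\mathcal M_j|\le p$ for every $j$. It is nondecreasing in $p$.

Let $L^*$ be the least possible maximum load when the work of each task may be divided arbitrarily among its eligible processors. Put $U=L^*+\max_jw_j$.

\section{Preliminary Lemmas}
The first two lemmas use standard tools. The \emph{support} of a solution of $\mathbf{(P)}$ is the bipartite graph of the pairs $(i,j)$ with $t_{ij}>0$.

\begin{lemma}\label{le:forest}
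An optimal solution of $\mathbf{(P)}$ whose support is a forest can be found in polynomial time. Each tree of this forest has a \emph{level} $y\in[0,L^*]$ such that:
(i) if $y=0$, then $t_j=1$ for all its tasks;
(ii) if $y>0$, then $t_j=\min\{1,w_j/y\}$ for all its tasks and $\sum_jt_{ij}=1$ for all its processors.
\end{lemma}
\begin{proof}
The feasible vectors $(t_j)$ form the polytope of a transversal matroid. By Fujishige \cite{Fuj}, such a polytope has a base, computable in polynomial time, for which the rank constraint of every set $\{j:t_j/w_j\le c\}$ is tight. All its coordinates are positive, since no task is a loop. At this base the partial derivatives $-\beta(w_j/t_j)^\alpha$ are negative and increase with $t_j/w_j$. So the base minimizes the linearized objective, and is optimal by convexity. A flow computation gives the $t_{ij}$. Shifting time around cycles, with all row and column sums fixed, makes the support a forest, as in \cite{LST}.

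Let $\nu_i\ge0$ and $\mu_j\ge0$ be Karush--Kuhn--Tucker multipliers of the processor and task constraints. Then $\beta(w_j/t_j)^\alpha\le\nu_i+\mu_j$ for $i\in\mathcal M_j$, with equality if $t_{ij}>0$. So a task uses only eligible processors of least $\nu_i$, and $\nu_i$ is constant on each tree. Define $y$ by $\beta y^\alpha=\nu_i$. Every task of the tree has speed at least $y$, and exactly $y$ if $t_j<1$. With complementary slackness this gives (i) and (ii).

Finally, suppose that the highest level $y$ is positive, and let $S$ be the set of processors of that level. The tasks that run on $S$ have $\mathcal M_j\subseteq S$ and total work at least $y|S|$. Hence $y\le L^*$.\qed
\end{proof}

For a processor $i$, let $N(i)$ be its set of neighbours in the forest, and let $\mathcal A_i=\{A\subseteq N(i):w(A)\le U\}$. The next lemma says that the configuration LP \cite{BS} is exact on a tree. Its proof is the usual gluing of consistent distributions along a tree, see \cite{WJ}.

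\begin{lemma}\label{le:price}
Fix a tree of the forest. Suppose that for all real prices $z_j$ on its tasks,
\[
\sum_jz_j+\sum_i\min_{A\in\mathcal A_i}\bigl(w(A)^\alpha-z(A)\bigr)\le B .
\]
Then its tasks have an assignment with $A_i\in\mathcal A_i$ for all $i$ and energy at most $B$.
\end{lemma}
\begin{proof}
By linear programming duality, each processor $i$ has a distribution on $\mathcal A_i$ such that the expected values of $w(A)^\alpha$ sum to at most $B$, and the probabilities $f_{ij}$ that the set of $i$ contains $j$ satisfy $\sum_if_{ij}=1$.

Root the tree at a processor, draw its set, and proceed downwards. If a task $j$ is not taken by its parent $i_0$, give it to one of its children, choosing $i$ with probability $f_{ij}/(1-f_{i_0j})$. Each child then draws its set conditioned on containing $j$ if it received $j$, and on not containing $j$ otherwise. Inductively, child $i$ receives $j$ with probability $f_{ij}$, so its set has the prescribed distribution. Every task is assigned exactly once, and the expected energy is at most $B$.\qed
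\end{proof}

We also need some facts about $\rho$. For $\sigma\ge1$ we have $\Psi\ge\alpha q+r^\alpha>1$. So $R_p>1$, and $R_p$ and $\rho$ are nondecreasing in $p$. Also $R_p=R_\infty$ for $q\ge1/p$, and $R_\infty$ is the quotient in \eqref{eq:IL}. Put $G(q)=\sup_{\sigma\ge1}R_\infty(q,\sigma)$. H\"older's inequality gives, for $P,Q>0$,
\begin{equation}\label{eq:holder}
\max_{\sigma>0}\frac{(\sigma+r)^\alpha}{P\sigma^\alpha+Qr^\alpha}=\bigl(P^{-1/\beta}+Q^{-1/\beta}\bigr)^\beta .
\end{equation}

\begin{lemma}\label{le:G}
(i) $(6/5)^\beta\le G(1/2)\le\rho(\alpha,p)\le2^\beta$.

(ii) If $q_0\ge1/\alpha$ or $q_0=1/2$, then $G(q)\le G(q_0)$ for all $q\ge q_0$.

(iii) $\rho(\alpha,\infty)=\sup\{G(q):q\ge1/(\alpha+2)\}$.
\end{lemma}
\begin{proof}
The derivative of $R_\infty$ in $\sigma$ has the sign of $(\sigma+r)^\beta-R_\infty\sigma^\beta$. For $\sigma\le1$ this is nonnegative, because the numerator in \eqref{eq:IL} is at most $(\sigma+r)^\beta(q\sigma+r)$ and the denominator is at least $\sigma^\beta(q\sigma+r)$. So $G(q)$ is also the supremum over all $\sigma>0$. By \eqref{eq:holder}, for $c>1$,
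\begin{equation}\label{eq:crit}
G(q)\le c\quad\Longleftrightarrow\quad Q_c(q):=\frac{cr^{-\beta}-r}{q}\ \ge\ \bigl(1-c^{-1/\beta}\bigr)^{-\beta},
\end{equation}
and by continuity there is equality on the right when $c=G(q)$. The function $Q_c(q)=1+(c-1)/q+c(r^{-\beta}-1)/q$ is convex, since its last term is a power series in $q$ with positive coefficients. Its derivative has the sign of $r^\alpha-c(1-\alpha q)$.

(i) We have $Q_c(q)\ge(c-r)/q\ge c$, so \eqref{eq:crit} holds for $c=2^\beta$ and every $q$. For $q=1/2$ and $c=(6/5)^\beta$ it would require $2(12/5)^\beta\ge6^\beta+1$. This fails because $6^\beta+1\ge2\cdot6^{\beta/2}$.

(ii) Take $c=G(q_0)$. By convexity it suffices to show $Q_c'(q_0)\ge0$, which is clear for $q_0\ge1/\alpha$. In the remaining case $q_0=1/2$ and $\beta<1$. Concavity gives $4^\beta+1\le2(8/3)^\beta$, so $c\le(4/3)^\beta$ by \eqref{eq:crit}. Then $c(1-\alpha/2)=c(1-\beta)/2\le\frac12(4/(3e))^\beta\le2^{-\alpha}$, as required.

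(iii) Let $q_0=1/(\alpha+2)$, and let $c$ be the stated supremum. It suffices to show $Q_c'(q_0)\le0$, that is,
$c\ge\frac{\alpha+2}2\bigl(\frac{\alpha+1}{\alpha+2}\bigr)^\alpha$.
The right side is $1$ at $\alpha=1$. Its logarithmic derivative is at most $\alpha/((\alpha+1)(\alpha+2))\le3-2\sqrt2<\ln(6/5)$. So it is at most $(6/5)^\beta\le G(1/2)\le c$.\qed
\end{proof}

\section{Tasks of two sizes}
Two task sizes suffice for all our lower bounds. For finite $p$, call $q\in(0,1)$ \emph{admissible} if it has one of the following forms, where $N$ is a positive integer:
\[
\text{(a) } q=\frac{N}{N(p-1)+1},\ \text{ or $q$ is rational and } q\ge\frac1{p-1};\qquad
\text{(b) } q=\frac1{N(p-1)+1}.
\]
In particular $q=1/p$ is admissible.

\begin{lemma}\label{le:lower}
If $q$ is admissible and $\sigma\ge1$, then $\pi(\alpha,p)\ge R_p(q,\sigma)$.
\end{lemma}
\begin{proof}
We use $N$ heavy tasks of work $\sigma$ and $\ell$ light tasks of work $r$. We describe a migratory schedule in which each heavy task runs for time $1$, each light task runs for time $r$, and no processor is ever idle. A task is eligible exactly where this schedule runs it.

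(a) Write $q=N/m$ and let $\ell=m$. Each processor has a private light task. Heavy task $g$ runs on processor $i$ for the length of $[g-1,g]\cap[(i-1)q,iq]$; this is McNaughton's wrap-around rule \cite{McN}. If $q\ge1/(p-1)$, the task uses at most $p$ processors. The same holds if $1/q=p-1+1/N$, since then $[g-1,g]\subseteq[(g-1)(p-1)q,\,(g(p-1)+1)q]$.

(b) Let $m=Np$. Heavy task $g$ has its own group of $p$ processors. It spends time $(1+(g-1)(p-1))q$ on the first, $1-g(p-1)q$ on the last, and $q$ on each of the others. For $g<N$, the last processor of group $g$ and the first of group $g+1$ have total free time $r$, and they share one light task. Every other processor has free time $r$ and gets a private light task.

In both cases $N=km$ and $\ell r=(1-k)m$, so $E^*\le m(k\sigma^\alpha+1-k)$. Moreover each processor is eligible for only one light task. Let $D=(\sigma+r)^\alpha-\sigma^\alpha-r^\alpha\ge0$. For integers $a\ge0$ and $b\in\{0,1\}$,
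\[
(a\sigma+br)^\alpha\ge a\sigma^\alpha+br^\alpha+(a+b-1)D .
\]
For $b=1$ this is an equality at $a=0,1$, and it follows for larger $a$ by convexity. For $b=0$ it holds at $a=0,1$. Each further heavy task adds at least $(\sigma+r)^\alpha-r^\alpha=\sigma^\alpha+D$ to the left side, because $\sigma\ge r$. Now sum over the processors of any assignment and use $N+\ell-m=\ell q$. We get
\[
E\ge N\sigma^\alpha+\ell r^\alpha+\ell qD=N\sigma^\alpha+\ell r\Psi=m\bigl(k\sigma^\alpha+(1-k)\Psi\bigr).
\]
Dividing by the bound on $E^*$ proves the lemma.\qed
\end{proof}

\section{General tasks}
Let $p$ be finite, and write $\rho=\rho(\alpha,p)$ and $\lambda=\rho-1$. Define
\[
\gamma(x)=\frac{1-px}{p-1}=\frac p{p-1}(1-x)-1,\qquad h(\tau)=(1+\tau)^\alpha-1-\alpha\tau .
\]
We have $\gamma(1)=-1$ and $\gamma(x)\le1-x$ on $[0,1]$, and $\gamma(x)>0$ exactly when $x<1/p$. On $[-1,\infty)$ the function $h$ is convex and nonnegative, with $h(0)=0$. So $h(\tau)$ and $h(\tau)/|\tau|$ grow with $|\tau|$ on each side of $0$. Rearranging $R_p(q,\sigma)\le\rho$ gives, for $0<q<1$ and $\sigma\ge1$,
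\begin{equation}\label{eq:H}
\Delta(q,\sigma):=q(\sigma+r)^\alpha+r^{\alpha+1}-\rho(q\sigma^\alpha+r)\ \le\ \lambda\sigma^\alpha\max\{\gamma(q),0\}.
\end{equation}
Note that $\Delta(q,1)=qh(1-q)+(1-q)h(-q)-\lambda$.

Fix a tree of positive level from Lemma \ref{le:forest}, and scale all work so that its level is $1$. Then $U\ge1+\max_jw_j$. Let $e_j$ be the energy of task $j$ in the migratory optimum. A task is \emph{short} if $w_j<1$, in which case $t_j=e_j=w_j$. Otherwise it is \emph{long}, with $t_j=1$ and $e_j=w_j^\alpha$. Fix also arbitrary real prices $z_j$.

We first set a payment rate for each task. For $0\le x\le1$ let
\begin{multline*}
T_j(x)=\min\bigl\{(1-t_jx)^\alpha+z_jx,\ \ (1-t_jx+w_j)^\alpha-z_j(1-x)\bigr\}\\
-\rho\,(1-t_jx+e_jx).
\end{multline*}
This describes a processor that holds a share $x$ of task $j$ and is otherwise filled with short tasks. It either gives up its share or takes the whole task, at price $z_j$.

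\begin{lemma}\label{le:rate}
Let $\sigma_j=\max\{1,w_j\}$. There is $\varphi_j\in[0,\lambda\sigma_j^\alpha]$ with $T_j(x)\le\varphi_j\gamma(x)$ on $[0,1]$. If $\varphi_j>0$, then the two terms of the minimum are equal at some $\xi_j\in(0,1/p)$, and $T_j(\xi_j)=\varphi_j\gamma(\xi_j)$.
\end{lemma}
\begin{proof}
Both terms of the minimum are convex in $x$, and their difference is strictly monotone. So they cross at most once, and $T_j$ is convex on each side of the crossing. Also $T_j(0)\le-\lambda$ and $T_j(1)\le-\lambda\sigma_j^\alpha$. If $T_j\le0$ everywhere, take $\varphi_j=0$.

Otherwise there is a crossing $\xi\in(0,1)$ with $T_j(\xi)>0$. Averaging the two equal terms with weights $1-\xi$ and $\xi$ cancels $z_j$. For a long task this gives $T_j(\xi)=\Delta(\xi,w_j)$. For a short task it gives
\begin{equation}\label{eq:short}
T_j(\xi)=\xi\,h\bigl(w_j(1-\xi)\bigr)+(1-\xi)\,h(-w_j\xi)-\lambda\le\Delta(\xi,1).
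\end{equation}
By \eqref{eq:H}, $\xi<1/p$ and $\varphi_j:=T_j(\xi)/\gamma(\xi)\le\lambda\sigma_j^\alpha$. The affine function $\varphi_j\gamma$ is at least $T_j$ at $0$, $\xi$ and $1$, and hence everywhere.\qed
\end{proof}

Call task $j$ \emph{charged} if $\varphi_j>0$. A processor that holds all of a charged task will have to pay $\varphi_j$. If the task is short, the processor also has other work to round. The next lemma shows that there is little of it.

\begin{lemma}\label{le:short}
Let $v$ be a charged short task. Put $\xi=\xi_v$ and
\[
d=1-w_v,\qquad a=w_v(1-\xi),\qquad b=w_v\xi,\qquad \kappa=\frac{h(a)}a+\frac{h(-b)}b .
\]
Then $z_v=\alpha w_v+h(a)-h(-b)$, $\ \kappa d\le\lambda-\varphi_v$, and $d\le\min\{a,\,b,\,1/(4p)\}$.
\end{lemma}
\begin{proof}
The crossing condition is $z_v=(1+a)^\alpha-(1-b)^\alpha$, which is the first claim. Since $\xi a=(1-\xi)b$, the identity in \eqref{eq:short} reads
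\begin{equation}\label{eq:one}
\kappa\xi a=\kappa b(1-\xi)=\lambda+\varphi_v\gamma(\xi).
\end{equation}
Let $s=1-a=d+b$. Then $s\ge b$ and $s\ge\xi$, so
\[
\Delta(s,1)+\lambda=s\,h(a)+a\,h(-s)\ge\kappa sa\ge\kappa\xi a>\lambda .
\]
By \eqref{eq:H}, $s<1/p$ and $\kappa sa\le\lambda(1+\gamma(s))=\lambda\frac p{p-1}a$. Multiplying by $(1-\xi)/a$ gives $\kappa s(1-\xi)\le\lambda+\lambda\gamma(\xi)$. Subtracting \eqref{eq:one}, we obtain
\begin{equation}\label{eq:two}
\kappa d(1-\xi)\le(\lambda-\varphi_v)\gamma(\xi).
\end{equation}
As $\gamma(\xi)\le1-\xi$, this proves $\kappa d\le\lambda-\varphi_v$. Dividing \eqref{eq:two} by \eqref{eq:one} gives $d\le b\gamma(\xi)$. Hence $d\le b$ and $d\le\xi\gamma(\xi)\le1/(4p)$. Finally $a=1-s>1/2>d$.\qed
\end{proof}

We can now prove the inequality for a single processor.

\begin{lemma}\label{le:local}
Let $i$ be a processor of the tree, and let $\mathbf x\in[0,1]^{N(i)}$ satisfy $\sum_jt_jx_j=1$. Then
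\[
W:=\min_{A\in\mathcal A_i}\bigl(w(A)^\alpha-z(A)\bigr)+\sum_{j\in N(i)}(z_j-\rho e_j)x_j\ \le\ \sum_{j\in N(i)}\varphi_j\gamma(x_j).
\]
\end{lemma}
\begin{proof}
Both sides are affine in $\mathbf x$. So we may assume that $\mathbf x$ is a vertex of the polytope, and hence has at most one fractional coordinate. Let $I=\{j:x_j=1\}$. Tasks with $x_j=0$ add nonnegative terms to the right side, and we drop these terms. A charged task has $t_j\ge7/8$ by Lemma \ref{le:short}, so $I$ contains at most one charged task. All sets $A$ used below have work at most $1+\max_jw_j$, and thus lie in $\mathcal A_i$.

\emph{Case 1: no coordinate is fractional.} Take $A=I$. If $I$ is a single long task $v$, then $W\le-\lambda w_v^\alpha\le-\varphi_v$. Otherwise $I$ consists of short tasks of total work $1$, and $W\le-\lambda\le-\varphi(I)$.

In the other cases, let $u$ be the fractional task and $x=x_u$. The tasks of $I$ have total time below $1$. So they are short, and $w(I)=e(I)=1-t_ux$.

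\emph{Case 2: $I$ has no charged task.} The choices $A=I$ and $A=I\cup\{u\}$ give $W\le T_u(x)\le\varphi_u\gamma(x)$.

\emph{Case 3: $I$ has a charged task $v$.} Take $d,a,b,\kappa$ from Lemma \ref{le:short}, and let $b'=t_ux=1-w(I)\le d$. If $u$ is charged, then $x\le\frac87d<1/p$. So $\varphi_u\gamma(x)\ge0$ in any case, and it suffices to show $W\le-\varphi_v$.

Average the choice $A=I$, with weight $1-x$, and the better of $I\cup\{u\}$ and $(I\setminus\{v\})\cup\{u\}$, with weight $x$. This gives
\begin{equation}\label{eq:W}
W\le(1-x)(1-b')^\alpha+x\min\{Y_1,Y_2\}-\rho(1-b'+e_ux),
\end{equation}
where $Y_1=(1-b'+w_u)^\alpha$ and $Y_2=(d-b'+w_u)^\alpha+z_v$.

Suppose first that $w_u\le1$, so that $e_ux=b'$. Put $a'=w_u-b'$. Then $xa'=(1-x)b'$, and
\[
Y_1=1+\alpha a'+h(a'),\qquad Y_2=1+\alpha a'+h(a'-w_v)+h(a)-h(-b).
\]
We claim that $1+\alpha a'+a'h(a)/a$ is an upper bound for $Y_1$ if $a'\le a$, and for $Y_2$ if $a'>a$.
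\begin{itemize}
\item If $a'\le a$, then $h(a')\le a'h(a)/a$.
\item If $a<a'\le w_v$, then $-b<a'-w_v\le0$. So $h(a'-w_v)\le h(-b)$, and $h(a)\le a'h(a)/a$.
\item If $a'>w_v$, then $0<a'-w_v\le d\le a$. So $h(a'-w_v)+h(a)\le(a'-w_v+a)h(a)/a\le a'h(a)/a$.
\end{itemize}
Insert this bound into \eqref{eq:W}. The linear terms cancel, and $b'\le d\le b$ gives
\[
W\le-\lambda+(1-x)h(-b')+xa'\,\frac{h(a)}a\le-\lambda+(1-x)b'\kappa\le-\lambda+d\kappa\le-\varphi_v .
\]

Now suppose that $w_u>1$, so that $x=b'$. Use $Y_2$ in \eqref{eq:W}. The resulting expression depends on $w_u$ only through $x\bigl((d-b'+w_u)^\alpha-\rho w_u^\alpha\bigr)$. This is nonincreasing for $w_u\ge1$, because $(1+d)^\beta\le(9/8)^\beta\le\rho$ by Lemma \ref{le:G}(i). So we may replace $w_u$ by $1$. Then $a'=1-b'\ge w_v>a$, and the expression with $Y_2$ is the one just shown to be at most $-\varphi_v$.\qed
\end{proof}

\begin{theorem}\label{th:main}
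Let $\alpha>1$ and $2\le p\le\infty$. Every instance of the model of Section 2 with $|\mathcal M_j|\le p$ for all $j$ has a non-migratory schedule of energy at most $\rho(\alpha,p)E^*$. This schedule uses only edges of the forest of Lemma \ref{le:forest}, and all its loads are at most $U$.
\end{theorem}
\begin{proof}
Since $\rho$ is nondecreasing in $p$, we may assume that $p$ is finite. We treat each tree separately. On a tree of level $0$, the $t_{ij}$ form a fractional matching that covers all tasks. So an integral matching covers them too, and it has the same energy $\sum_jw_j^\alpha$.

On a tree of positive level, scale as above and fix any prices. Apply Lemma \ref{le:local} to each processor $i$ with the shares $x_{ij}=t_{ij}/t_j$, and add the inequalities. As $\sum_ix_{ij}=1$, we get
\[
\sum_i\min_{A\in\mathcal A_i}\bigl(w(A)^\alpha-z(A)\bigr)+\sum_jz_j-\rho\sum_je_j\ \le\ \sum_j\varphi_j\,\frac{\deg(j)-p}{p-1}\ \le\ 0,
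\]
where $\deg(j)\le p$ is the degree of $j$ in the tree. Now apply Lemma \ref{le:price} with $B=\rho\sum_je_j$.\qed
\end{proof}

\begin{theorem}\label{th:alg}
Fix a rational $\alpha>1$. Given an instance as in Theorem \ref{th:main} with rational work values, and $\epsilon>0$, one can find a non-migratory schedule with energy at most $(\rho(\alpha,p)+\epsilon)E^*$ and loads at most $U$. The algorithm is deterministic and runs in time polynomial in the input size and $1/\epsilon$.
\end{theorem}
\begin{proof}
Compute the forest, and compute $U$ by linear programming. Choose a rational $\delta$ between $\epsilon E^*/(2m)$ and $\epsilon E^*/m$. Give a processor of load $L$ the integer cost $\lceil L^\alpha/\delta\rceil$ if $L\le U$, and infinite cost otherwise. By Theorem \ref{th:main}, the cheapest assignment along the forest has cost at most $\rho E^*/\delta+m$, and therefore energy at most $(\rho+\epsilon)E^*$. By Lemma \ref{le:G}(i) its cost is at most $H=(2^\alpha/\epsilon+1)m$.

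We find it by dynamic programming. Root each tree at a processor. For each processor $i$ we compute the least cost of its subtree in two cases: $i$ takes its parent task, or it does not. Suppose that these values are known below $i$. For each child task $j$ of $i$, they give the least cost below $j$ when $j$ goes to $i$, and when $j$ goes to one of its own children. A knapsack table over the child tasks then gives, for each integer $c\le H$, the least work sent up to $i$ when the total cost below $i$ is $c$. Adding the cost of $i$ and minimizing over $c$ yields the two values for $i$.\qed
\end{proof}

The schedule respects a speed limit $s_{max}$ whenever $s_{max}\ge U$. Dividing each task evenly shows that $L^*\le\max_i\sum_{j:i\in\mathcal M_j}w_j/|\mathcal M_j|$, so the sufficient speed of \cite[Lemma 6]{Jin} is sufficient here too. If the instance is merely feasible under $s_{max}$, then no speed exceeds $2s_{max}$.

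\section{Tightness Results}
\begin{theorem}\label{th:tight}
Let $\alpha>1$ and $2\le p\le\infty$.

(i) If $p\ge\alpha+3$, then $\pi(\alpha,p)=\rho(\alpha,p)=\rho(\alpha,\infty)$.

(ii) If $\alpha/2\le p\le\alpha$, or if $p=2$ and $\alpha\le4$, then $\pi(\alpha,p)=\rho(\alpha,p)=G(1/p)$.

(iii) In all cases, $\frac45(\rho(\alpha,p)-1)\le\pi(\alpha,p)-1\le\rho(\alpha,p)-1$.
\end{theorem}
\begin{proof}
Theorem \ref{th:main} gives $\pi\le\rho$ throughout.

(i) By monotonicity it is enough to treat finite $p$. Every rational $q\ge1/(\alpha+2)$ is admissible, and $R_p=R_\infty$ there. Lemma \ref{le:lower}, continuity and Lemma \ref{le:G}(iii) give $\pi(\alpha,p)\ge\rho(\alpha,\infty)$.

(ii) Lemma \ref{le:lower} gives $\pi\ge G(1/p)$, and Lemma \ref{le:G}(ii) gives $R_p\le G(1/p)$ for $q\ge1/p$. So it suffices to show that $\Psi$ is nondecreasing in $q$ on $(0,1/p]$ when $\alpha\le2p$. Let $X$ be uniform on $[\sigma,\sigma+r]$. Let $Y$ equal $\sigma+r$ with probability $q$, and $r$ otherwise. Then
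\[
\frac{\partial\Psi}{\partial q}=\frac\alpha r\bigl(\mathbb E X^\beta-\mathbb E Y^\beta\bigr).
\]
After division by $(\sigma+r)^\beta$, the bracket is increasing in $\sigma$. So we may take $\sigma=1$. The bracket also equals $\beta\int_0^\infty\tau^{\beta-1}(\Pr[X>\tau]-\Pr[Y>\tau])\,d\tau$, and the difference of probabilities changes sign once, from positive to negative. Hence, if the bracket is nonnegative for one exponent, it is nonnegative for all smaller positive exponents. So we may take $\alpha=2p$.

For $p=2$ we then have $\Psi=1+11q-11q^2+3q^3$, which increases on $[0,1/2]$. For $p\ge3$ the required inequality is
\[
1+r-2pqr\ \ge\ (1+r)^{-\beta}+2p\,r^2\Bigl(\frac r{1+r}\Bigr)^\beta .
\]
The left side decreases in $q$ on $(0,1/p]$ and equals $1/p$ at $q=1/p$. Since $2/3\le r\le1$, the right side is at most $(3/5)^{2p-1}+2p\,2^{1-2p}$, which is below $1/p$ for $p\ge3$.

(iii) By (i) we may assume that $p$ is finite. Fix $\sigma\ge1$ and put $\omega=q/r$. Then
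\[
R_p-1=\frac{\omega H_1+H_2}{D},\qquad D=1+\sigma^\alpha\max\Bigl\{\omega,\frac1{p-1}\Bigr\},
\]
where $H_1=(\sigma+r)^\alpha-\sigma^\alpha-\alpha r$ and $H_2=r^\alpha-1+\alpha q$ are nonnegative and convex in $q$.

If $q$ is a limit of admissible values, then $R_p\le\pi$. Otherwise $q=\theta q_1+(1-\theta)q_2$ with $0<\theta<1$, where $q_2<q_1$ are admissible, both at most $1/p$ or both at least $1/p$, and $\omega_1\le2\omega_2$. (Subscripts on $\omega$ and $D$ denote values at $q_1$ and $q_2$.) Indeed, below $1/p$ we use consecutive values of type (b), which have $\omega=1/(N(p-1))$. Above $1/p$ we use $1/p$ and $1/(p-1)$ if $p\ge3$, and consecutive values $N/(N+1)$ if $p=2$.

As $q$ grows, $\omega/D$ does not decrease and $1/D$ does not increase. So the convexity of $H_1,H_2$ and Lemma \ref{le:lower} give
\[
R_p(q,\sigma)-1\le F\cdot(\pi-1),\qquad F=\frac{\theta D_1+(1-\theta)(\omega/\omega_2)D_2}{D}.
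\]
If $q_1\le1/p$, then $F=F_0:=\theta+(1-\theta)\omega/\omega_2$. If $q_2\ge1/p$, then $F$ is a weighted average of $F_0$ and $F_1:=\theta\omega_1/\omega+1-\theta$. Both $\omega$ and $1/\omega$ are convex in $q$, so $\omega/\omega_2\le1+\theta$ and $\omega_1/\omega\le2-\theta$. Therefore $F_0,F_1\le1+\theta(1-\theta)\le5/4$.\qed
\end{proof}

\begin{corollary}
We have $\pi(2,2)=(3+\sqrt5)/4$, $\ \pi(3,2)=1+\sqrt3/2$, and $\pi(2,p)=4/3$ for all $p\ge3$. In these cases $\rho=\pi$.
\end{corollary}
\begin{proof}
The quantity $R_2(1/2,\sigma)-1$ equals $(2\sigma-1)/(2\sigma^2+2)$ for $\alpha=2$, and $\frac34(2\sigma-1)/(\sigma^2-\sigma+1)$ for $\alpha=3$. The maxima are at $\sigma=(1+\sqrt5)/2$ and $\sigma=(1+\sqrt3)/2$, and Theorem \ref{th:tight}(ii) applies. For $\alpha=2$ and $c=4/3$, condition \eqref{eq:crit} reads $(3r-2)^2\ge0$, so $\rho(2,\infty)\le4/3$. Conversely, $\pi(2,3)\ge R_3(1/3,2)=4/3$.\qed
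\end{proof}

\begin{theorem}\label{th:asym}
For $\alpha\ge2$ and $2\le p\le\infty$, both $\pi(\alpha,p)$ and $\rho(\alpha,p)$ are $\Theta\bigl(2^\alpha\sqrt{\min\{p,\alpha\}}/\alpha\bigr)$, with absolute constants. For fixed finite $p$ and $\alpha\to\infty$, both are $(1+o(1))\sqrt{p-1}\;2^\alpha/(e\alpha)$.
\end{theorem}
\begin{proof}
For the lower bounds, take $q$ of type (b) and $\sigma^\alpha=p-1$. Since $(p-1)q/r\le1$ and $\sigma+r\ge2\sqrt{\sigma r}$,
\[
\pi\ge R_p=\frac{1+\Psi}2\ge\frac q2(\sigma+r)^\alpha\ge\frac q2\,2^\alpha\sqrt{p-1}\,(1-q)^{\alpha/2}.
\]
For fixed $p$, choosing $1/q=\alpha/2+O(p)$ gives the asymptotic formula as a lower bound. For any $p\le\alpha$ we can choose $1/q\in[\alpha,2\alpha)$, which gives $\pi\ge2^\alpha\sqrt{p-1}/(8\alpha)$. For $p>\alpha$ we use $\pi(\alpha,p)\ge\pi(\alpha,\lfloor\alpha\rfloor)$.

For the upper bounds, Lemma \ref{le:G}(i) covers bounded $\alpha$, so let $\alpha\to\infty$. Uniformly for $1\le x\le\alpha$,
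\begin{equation}\label{eq:cosh}
(1+x^{-1/\beta})^\beta=\frac{2^\beta}{\sqrt x}\cosh^\beta\Bigl(\frac{\ln x}{2\beta}\Bigr)=(1+o(1))\frac{2^\beta}{\sqrt x}.
\end{equation}
Let $p\le\alpha$. By Lemma \ref{le:G}(ii) we may assume $q\le1/p$. With $\eta=(p-1)^{-1/\beta}$, \eqref{eq:holder} gives
\begin{align*}
R_p-1&\le(p-1)\frac qr\cdot\frac{(\sigma+r)^\alpha}{\sigma^\alpha+p-1}\le(p-1)\frac qr(1+\eta r)^\beta\\
&\le(p-1)(1+\eta)^\beta\cdot\frac qr\exp\Bigl(-\frac{\beta\eta q}{1+\eta}\Bigr).
\end{align*}
Here $\eta\to1$ uniformly in $p$. So the supremum over $q\le1/2$ of the factor after the dot is $(2+o(1))/(e\alpha)$. By \eqref{eq:cosh}, $\rho\le(1+o(1))\sqrt{p-1}\,2^\alpha/(e\alpha)$, uniformly for $p\le\alpha$.

Let $p>\alpha$. Then $\rho(\alpha,p)\le\rho(\alpha,\infty)=\sup_{q\le1/\alpha}G(q)$ by Lemma \ref{le:G}(ii). By \eqref{eq:holder}, $G(q)\le1+(1+rq^{1/\beta})^\beta$. For $q\le1/\alpha$ this is $O(2^\alpha/\sqrt\alpha)$ by \eqref{eq:cosh}.\qed
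\end{proof}

\section{Conclusion}
With a common release time and deadline, the energy price of forbidding migration grows like the square root of the size of the eligibility sets, until that size is about $\alpha$. From $p\ge\alpha+3$ on, it equals the constant of Im and Li. For fixed rational $\alpha$, the upper bound is attained within any $\epsilon$ in polynomial time, which improves on their approximation ratio for small $p$.

Two questions remain open. For $p<\alpha/2$, and for $\alpha<p<\alpha+3$ apart from the cases settled above, we have not determined $\pi(\alpha,p)$ exactly; there we have only Theorem \ref{th:tight}(iii) and Theorem \ref{th:asym}. We also do not know the price when tasks have individual release times and deadlines.

\end{document}
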